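# SAMPLING AT OPTION VALUES: MULTISTAGE STOCHASTIC OPTIMIZATION WITH INDEPENDENT CLIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic covering problems in which each client follows its own explicitly given Markov chain, the chains are independent, and all element costs are scaled by one known price at each stage. We ask how much of the planning must be done jointly. When prices do not decrease, one joint decision suffices for any number of stages. Each client is sampled with probability equal to the value of a one-client stopping problem, a solution is bought for the sample, and afterwards the clients act separately. An α-approximation algorithm with β-unistrict cost shares, both measured against a covering linear program, then gives an (α+β)-approximation. The ratios are 4 for rooted Steiner tree, 5 for Steiner forest, and 3 for vertex cover, and the running time is polynomial in the number of stages and the encoding length of the prices. Prices that both rise and fall cost a further factor of 4. For nondecreasing prices we also obtain ratio 6.22 for metric uncapacitated facility location. If, in addition, all requirements fall due at the last stage, we obtain 2+ε for vertex cover and 1+ε for bipartite vertex cover.

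**Key words.** stochastic optimization, approximation algorithms, cost-sharing functions, optimal stopping

**AMS subject classifications.** 68W25, 90C15, 90C27

## 1. Introduction.

A network operator with many prospective customers learns about them gradually. One signs a letter of intent, another loses its financing, and meanwhile construction becomes more expensive. Even if the customers behave independently, their decisions are tied together by the infrastructure they could share. An optimal plan may have to react to their joint state at every stage.

Gupta, Pál, Ravi, and Sinha [11] developed boosted sampling for such problems and analyzed it in several models. Their *independent-decisions* model has two stages and independent clients. It needs only the weak property of unistrictness, and the running time does not grow with the inflation. Their *multistage* model has k stages and arbitrary signals. It needs cross-monotone superstrict cost shares, loses at least a factor of k, and draws as many samples as the product of the inflation factors.

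We consider the combination of these models, in which every client emits its own independent stream of signals. Which of the two behaviors does it inherit? More concretely, *how often must a planner look at the clients together?*

For nondecreasing prices, the answer is once. Imagine a client that is alone and needs a single element of unit cost. Its least expected payment is a number between 0 and 1, which we call its *option value*. Form a random set by including each client with probability equal to its option value. Our main lemma shows that serving this set at first-stage prices is, in expectation, a lower bound on the cost of every adaptive policy. The lemma loses nothing from one stage to the next. The algorithm buys a solution for the set and then lets each remaining client follow its own stopping rule.

Table 1.1 lists the consequences. For Steiner forest, ratio 5 is the guarantee that [6] obtains for two stages with independent decisions; here it holds for every k. For vertex cover, a constant number of further joint decisions brings the ratio down to 2+ε. Independence does not make the recursive algorithm of [11] perform this well: it can lose Ω(k) even with one client.

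**Table 1.1.** *Approximation ratios. Ours assume independent, explicitly given chains and take polynomial time for unbounded k. The earlier results allow arbitrary correlations, assume nondecreasing prices, and take time that grows with the total inflation or exponentially with k.*

| Problem | Nondecreasing prices | Arbitrary prices | Earlier k-stage results |
|---|---|---|---|
| Rooted Steiner tree | 4; 3.39 for integer inflation factors | 13.6 | 2k [11] |
| Steiner forest | 5 | 20 | O(1)^k [9] |
| Vertex cover | 3; 2+ε if clients fall due only at stage k | 12 | 2+ε for fixed k [4] |
| Metric facility location | 6.22 | — | O(k) [20] |

Section 2 describes the model, and section 3 collects the facts we need about relaxations and cost shares. Section 4 proves three transfer theorems, which section 5 applies to specific problems. Facility location requires a richer summary of each client and is treated in section 6.

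### 1.1. Literature review.

Two-stage problems with independent clients were studied by Immorlica et al. [13] and in [6, 11]. For many stages, the main approaches are recursive sampling [9, 11, 12] and sample average approximation followed by rounding [4, 20]. Garg et al. [7] apply sampling to online problems with independent, identically distributed requests. We know of no earlier guarantee for independently evolving clients that is both constant and attained in time polynomial in k. Our results do not address the question in [11] of achieving o(k) for general distributions.

Several of our tools are borrowed. Charging augmentations to the cost shares of a sample is the technique of [10, 11]. The two-stage case of our lower bound is the first-stage estimate in [11, Theorem 4.2]. In section 6 we encode a family of stopping problems by one random variable. This device comes from Whittle's integral [21] and from surrogate costs for Pandora's box problems [5, 15]. In those problems the planner chooses which process advances; in ours all processes advance and the purchases are shared. The new ingredient is that these one-client quantities bound the joint multistage optimum with no loss per stage.

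## 2. Model description.

Let X be a finite set of elements with costs c ≥ 0, and let U be a finite set of clients. For each client j, a nonempty family of subsets of X, closed under supersets, specifies which sets *serve* j. A set serves S ⊆ U if it serves every member of S. Such problems are subadditive in the sense of [11].

### 2.1. The multistage problem.

There are k stages with known prices $P_1=1,P_2,\dots,P_k>0$. An element x bought at stage t costs $P_t\,c(x)$ and is kept forever. The *inflation factors* are $\sigma_{t+1}=P_{t+1}/P_t$.

Client j has a finite Markov chain $s_{j,1},\dots,s_{j,k}$. The initial state is fixed, the transition matrices for all stages are part of the input, and different clients' chains are independent. Certain pairs of a stage and a state are marked *due*.

At stage t, a policy observes all current states and extends its set of purchases from $F_{t-1}$ to $F_t$, where $F_0=\emptyset$. The set $F_t$ must serve every client that is due at t. We write $H_t$ for the history through stage t, including the policy's coin tosses, and $Z^*$ for the minimum expected cost of a policy.

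The recourse model of [11] has nondecreasing prices and clients that fall due only at stage k. Taking k = 2 gives their independent-decisions model. The Markov property matters only for running time, since a client's whole history can serve as its state.

### 2.2. Option values.

Put $u_{j,k+1}=0$ and define

$$
u_{j,t}=\begin{cases}P_t&\text{if } j \text{ is due at } t,\\ \min\{P_t,\ \mathbf E[u_{j,t+1}\mid s_{j,t}]\}&\text{otherwise.}\end{cases}\tag{2.1}
$$

The *option value* of j at stage t is $v_{j,t}=u_{j,t}/P_t\in[0,1]$. It is a function of $s_{j,t}$ and is computed by dynamic programming. We write $v_t$ for the vector of these values.

Let $\tau_j(t)$ be the first stage $t'\ge t$ with $v_{j,t'}=1$. If there is none, set $\tau_j(t)=\infty$ and $P_\infty=0$. This stage is no later than any stage from t on at which j is due. Backward induction gives

$$
\mathbf E[P_{\tau_j(t)}\mid s_{j,t}]=u_{j,t}.\tag{2.2}
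$$

## 3. Relaxations and cost shares.

Let $\mathsf{OPT}(S\mid F)$ be the least cost of extending F to serve S. A *covering relaxation* assigns to each client j a system $M_jx\ge b_j$ with nonnegative coefficients, satisfied by the incidence vector of every set serving j. It defines

$$
\mathsf{LP}(S\mid F)=\min\{c\cdot y:\ y\ge0,\ M_j(\mathbf 1_F+y)\ge b_j\ \text{ for all } j\in S\}.
$$

Throughout, L denotes either OPT or LP, and we omit F when it is empty. In both cases L is monotone in S, is at most OPT, and satisfies

$$
L(S\mid F)\le c(F'\setminus F)+L(S\mid F')\quad\text{for } F\subseteq F',\tag{3.1}
$$

$$
L(S\cup T\mid F)\le L(S\mid F)+L(T\mid F).\tag{3.2}
$$

In particular, clients already served by F do not affect $L(\cdot\mid F)$.

### 3.1. Independent samples.

For $q\in[0,1]^U$, let $D_q$ contain each client j independently with probability $q_j$. Set

$$G(q\mid F)=\mathbf E\,L(D_q\mid F).$$

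The function G is monotone in q and inherits (3.1). We write $q\wedge1$ for the coordinatewise minimum with 1.

**Lemma 3.1.** *Fix F.*

(a) *If q is random with independent coordinates, then* $\mathbf E\,G(q\mid F)=G(\mathbf Eq\mid F)$.

(b) $G((q+q')\wedge1\mid F)\le G(q\mid F)+G(q'\mid F)$.

(c) $G((\sigma q)\wedge1\mid F)\le\sigma\,G(q\mid F)$ *for every positive integer σ. If L = LP, this holds for every real σ ≥ 1.*

*Proof.* Part (a) holds because G is multilinear.

For (b), draw independent uniform variables $\theta_j\in[0,1]$. Let $D=\{j:\theta_j\le q_j\}$ and $D'=\{j:\theta_j\ge1-q'_j\}$. Then D, D′, and D ∪ D′ are independent-inclusion samples with rates $q$, $q'$, and $(q+q')\wedge1$, so (3.2) applies. Repeating (b) proves (c) for integers.

Now let L = LP and fix S. Take an optimal dual solution $(z_j)_{j\in S}$ and put $\xi_j=z_j\cdot(b_j-M_j\mathbf 1_F)$. Since the matrices are nonnegative, the restriction of z to any $T\subseteq S$ is dual feasible. Hence $\mathsf{LP}(T\mid F)\ge\sum_{j\in T}\xi_j$, with equality for T = S. If T keeps each member of S independently with probability 1/σ, it follows that $\mathbf E\,\mathsf{LP}(T\mid F)\ge\mathsf{LP}(S\mid F)/\sigma$. Apply this to $S=D_{(\sigma q)\wedge1}$. The resulting set T has rates at most q. □

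### 3.2. Unistrictness.

We use the definition of [10, 11], summed over the clients.

**Definition 3.2.** Let $\mathcal A$ be a polynomial-time, possibly randomized algorithm that returns a set $\mathcal A(S)$ serving S. Let $\mathsf{Aug}(F,j)$ be a polynomial-time computable set whose union with F serves j. For α, β ≥ 1, the pair is *(α,β)-unistrict relative to L* if, for every S,

$$
\mathbf E\,c(\mathcal A(S))\le\alpha L(S),\qquad \sum_{j\in S}\mathbf E\,c\big(\mathsf{Aug}(\mathcal A(S\setminus\{j\}),j)\big)\le\beta L(S).
$$

An α-approximation with competitive β-unistrict cost shares, as defined in [11], has this property relative to OPT.

**Lemma 3.3** (see [10, 11]). *Let $D=D_q$ and $F=\mathcal A(D)$. Then $\mathbf E\,c(F)\le\alpha G(q)$ and*

$$
\mathbf E\sum_{j\notin D}q_j\,c(\mathsf{Aug}(F,j))\le\beta G(q).
$$

*Proof.* The first bound is immediate. The variable $Y_j=c(\mathsf{Aug}(\mathcal A(D\setminus\{j\}),j))$ is independent of whether $j\in D$. Client j therefore contributes $q_j(1-q_j)\mathbf EY_j\le\mathbf E[\mathbf 1_{j\in D}Y_j]$. Sum over j and use Definition 3.2. □

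## 4. The transfer theorems.

We begin with nondecreasing prices and a single joint decision. We then allow prices to fall. Finally, we show that a few more joint decisions remove α from the guarantee, given an algorithm for a fixed number of stages.

### 4.1. Transfer theorem for nondecreasing prices.

The algorithm appears in Figure 4.1.

> **Algorithm Option-Sample.**
>
> 1. Compute the option values from (2.1).
> 2. At stage 1, draw $D=D_{v_1}$ and buy $F=\mathcal A(D)$.
> 3. For each $j\notin D$, buy $\mathsf{Aug}(F,j)$ at stage $\tau_j(1)$, if that stage is finite.

**Fig. 4.1.** *After step 2, each purchase depends on the signals of one client only.*

**Theorem 4.1** (one joint decision). *Suppose that prices are nondecreasing and that $\mathcal A$ is (α,β)-unistrict relative to L. If L = LP, or if all inflation factors are integers, Option-Sample is a polynomial-time (α+β)-approximation for any number of stages. In the remaining case, a variant has ratio α+2β.*

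The proof rests on the following lower bound, which makes no use of cost shares.

**Lemma 4.2.** *Suppose that prices are nondecreasing, and that L = LP or all inflation factors are integers. For any policy, let $Y_t$ be its expected spending after stage t, conditional on $H_t$. Then*

$$
Y_t\ge P_t\,G(v_t\mid F_t)\quad\text{for every } t.
$$

*In particular, $Z^*\ge G(v_1)$.*

*Proof.* We use backward induction. At stage k, the vector $v_k$ indicates the due clients. These are served by $F_k$, so both sides vanish.

For t < k, let $q_j=\mathbf E[v_{j,t+1}\mid s_{j,t}]$. Then

$$
\begin{aligned}
Y_t&\ge P_{t+1}\,\mathbf E\big[c(F_{t+1}\setminus F_t)+G(v_{t+1}\mid F_{t+1})\ \big|\ H_t\big]\\
&\ge P_{t+1}\,\mathbf E\big[G(v_{t+1}\mid F_t)\ \big|\ H_t\big]\\
&=P_{t+1}\,G(q\mid F_t)\\
&\ge P_t\,G\big((\sigma_{t+1}q)\wedge1\mid F_t\big).
\end{aligned}
$$

The first line is the induction hypothesis. The second is (3.1), which removes the set $F_{t+1}$, the only quantity that couples the clients' new states. Given $H_t$, the set $F_t$ is fixed and the coordinates of $v_{t+1}$ are independent, so the third line is Lemma 3.1(a). The fourth is Lemma 3.1(c).

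By (2.1), the vector $(\sigma_{t+1}q)\wedge1$ agrees with $v_t$ except on clients due at t. Those clients are served by $F_t$ and do not affect G. This completes the induction.

Finally, every policy costs at least $\mathbf E[c(F_1)+G(v_1\mid F_1)]\ge G(v_1)$. □

*Proof of Theorem 4.1.* Each client is served by the first stage at which it is due, so the policy is feasible. The stopping times are independent of D and F. By (2.2), the expected price paid for j's augmentation is $u_{j,1}=v_{j,1}$. Lemmas 3.3 and 4.2 bound the expected cost by

$$(\alpha+\beta)G(v_1)\le(\alpha+\beta)Z^*.$$

In the remaining case, round every price down to a power of two and run the algorithm with the rounded prices. This does not increase the optimum, and all inflation factors become integers. Restoring the true prices leaves step 2 unchanged and at most doubles the cost of step 3. □

The upper bound on the algorithm's cost uses only the law of each individual chain. It therefore holds however the chains are coupled. Since independence is one possible coupling, the same guarantee holds for the problem of minimizing the worst-case expected cost over all couplings. This is a multistage analogue of the correlation gap bounds in [2].

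### 4.2. Transfer theorem for arbitrary prices.

Falling prices arise, for example, when costs are discounted. We handle them by keeping one vector of sampling rates for each price scale.

**Theorem 4.3** (arbitrary prices). *If $\mathcal A$ is (α,β)-unistrict relative to OPT or LP, there is a polynomial-time 4(α+β)-approximation for every sequence of positive prices.*

*Proof.* Round each price down to a power of two, $2^{\ell_t}$. It suffices to obtain ratio 2(α+β) for the rounded prices. Below, ℓ and i range over the integers between $\min_t\ell_t$ and $\max_t\ell_t$.

Set $v^\ell_{j,k+1}=0$ and $q^\ell_{j,t}=\mathbf E[v^\ell_{j,t+1}\mid s_{j,t}]$. Define

$$
v^\ell_{j,t}=\begin{cases}
0&\text{if }\ell>\ell_t,\\
q^\ell_{j,t}&\text{if }\ell<\ell_t,\\
1&\text{if }\ell=\ell_t\text{ and } j\text{ is due at } t,\\
\min\{1,\sum_{i\ge\ell}2^{i-\ell}q^i_{j,t}\}&\text{otherwise.}
\end{cases}
$$

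*Lower bound.* Let $\Phi_t(F)=\sum_{\ell\le\ell_t}2^{\ell-1}G(v^\ell_t\mid F)$. We claim that every policy satisfies $Y_t\ge\Phi_t(F_t)$. At t = k both sides vanish.

The weights in $\Phi_{t+1}$ sum to at most $2^{\ell_{t+1}}$. Thus induction, (3.1), and Lemma 3.1(a) give

$$
Y_t\ge\mathbf E[\Phi_{t+1}(F_t)\mid H_t]=\sum_i2^{i-1}G(q^i_t\mid F_t).
$$

The terms with $i<\ell_t$ are the corresponding terms of $\Phi_t(F_t)$. By Lemma 3.1(b), the remaining terms sum to at least

$$
2^{\ell_t-1}\,G\Big(\Big(\sum_{i\ge\ell_t}2^{i-\ell_t}q^i_t\Big)\wedge1\ \Big|\ F_t\Big).
$$

This is the last term of $\Phi_t(F_t)$, since due clients are already served. The claim follows, and one more use of (3.1) gives

$$
Z^*\ge\sum_\ell2^{\ell-1}G(v_1^\ell).\tag{4.1}
$$

*Algorithm.* Start an epoch at stage 1 and at each stage whose rounded price is lower than all earlier ones. Consider an epoch that starts at stage $t_0$, and let $\ell=\ell_{t_0}$. At $t_0$, draw $D=D_{v_1^\ell}$ and buy $F=\mathcal A(D)$. For each $j\notin D$, buy $\mathsf{Aug}(F,j)$ at the first stage t of the epoch with $v^{\ell_t}_{j,t}=1$, if there is one. Every client is then served whenever it is due.

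*Cost.* Put $B_t=\sum_{i\ge\ell}2^iv^i_{j,t}$. Within the epoch we have $\ell_t\ge\ell$. If j stops at t, its price $2^{\ell_t}$ is at most $B_t$. If it does not stop, the minimum in the definition of $v^{\ell_t}_{j,t}$ is attained by the sum, and so $B_t=\mathbf E[B_{t+1}\mid s_{j,t}]$. As $B\ge0$, the expected price that j pays in this epoch is at most

$$
\mathbf EB_{t_0}=2^\ell\,\mathbf Ev^\ell_{j,t_0}=2^\ell v^\ell_{j,1}.
$$

The last equality holds because $\ell<\ell_t$ for all $t<t_0$, so $v^\ell_{j,t}$ is a martingale up to $t_0$.

By Lemma 3.3, the epoch costs at most $2^\ell(\alpha+\beta)G(v_1^\ell)$. Different epochs have different values of ℓ, so (4.1) completes the proof. □

### 4.3. Reduction to a constant number of stages.

By the *black-box problem* we mean the multistage problem of [11]: clients may be correlated, they are revealed at the last stage, and future signals can be sampled conditional on the past.

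**Theorem 4.4** (stage reduction). *Suppose that prices are nondecreasing and that clients fall due only at stage k. Assume the following.*

(i) *For every cost vector there is an (α,β)-unistrict algorithm relative to LP, where α and β are constants.*

(ii) *For every fixed number of stages and fixed bound on the inflation, the black-box problem has a polynomial-time ρ-approximation, where ρ is a constant.*

*Then, for every fixed ε > 0, there is a polynomial-time (ρβ²+ε)-approximation for independent clients and any number of stages.*

*Proof.* Take L = LP and fix a small η > 0. Let r be the least positive integer with $R:=(1+\eta)^r\ge1/\eta$. Put $N=\lceil R/\eta\rceil$ and $\kappa=\beta+\alpha\eta$.

Insert stages that reveal no information so that, for each $0\le i\le rN$, some stage t(i) has price $(1+\eta)^i$. Take t(0) = 1. If stages are appended after stage k, move the requirements to the last of them. These changes do not affect the problem, because a purchase at an inserted stage can be made at the preceding original stage for no greater cost.

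Choose g uniformly from $\{0,\dots,N-1\}$. Let $a=t(rg)$ and $b=t(r(g+1))$, so that $P_b=RP_a$. Put $q_j=\mathbf E[v_{j,b}\mid s_{j,a}]$.

Define a black-box instance $I_g$ as follows. Its stages are $t(0),\dots,t(rg)$, at which the chains' histories are observed, followed by a last stage with price $P_b$. At the last stage a set distributed as $D_q$ is revealed and must be served. The number of stages and the inflation are bounded in terms of η alone, and the black box is easy to simulate.

We use one estimate twice. Suppose that F has been bought by stage a. Run $\mathcal A$ on a fresh sample $D'$ with rates q, treating F as free, and buy the result at stage a. Suppose that each $j\notin D'$ later buys its augmentation at expected price $P_bq_j$, independently of $D'$ and the coins of $\mathcal A$. By Lemma 3.3, these purchases cost at most

$$
(\alpha P_a+\beta P_b)\,G(q\mid F)\le\kappa P_b\,G(q\mid F).\tag{4.2}
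$$

*From the original problem to $I_g$.* Let $F_t^*$ be an optimal policy. Let $Z_1,Z_2,Z_3$ be its expected spending in stages $[1,a]$, in stages $(a,b]$, and after b, respectively. Lemma 3.1(a), (3.1), and Lemma 4.2 yield

$$
\begin{aligned}
P_b\,\mathbf E\,G(q\mid F_a^*)&=P_b\,\mathbf E\,G(v_b\mid F_a^*)\\
&\le P_b\,\mathbf E\,c(F_b^*\setminus F_a^*)+P_b\,\mathbf E\,G(v_b\mid F_b^*)\\
&\le RZ_2+Z_3.
\end{aligned}
$$

In $I_g$, follow the optimal policy through stage a, delaying each purchase to the next available stage. This costs at most $(1+\eta)Z_1$. Then use (4.2), augmenting each revealed client outside $D'$ at the last stage. Since $\kappa\ge1+\eta$, the optimum of $I_g$ is at most $\kappa(Z^*+RZ_2)$.

The intervals $(a,b]$ are disjoint for different g, so the average of $Z_2$ is at most $Z^*/N$. The average optimum of $I_g$ is therefore at most $\kappa(1+\eta)Z^*$.

*From $I_g$ to the original problem.* Run the ρ-approximation for $I_g$ through stage a, and let F be its purchases. Its last stage would cost at least $P_bG(q\mid F)$ in conditional expectation. Replace that stage by the procedure in (4.2), letting j buy its augmentation at $\tau_j(b)$. This is feasible, and by (2.2) the expected price given $H_a$ is $P_bq_j$. The replacement increases the cost by a factor of at most κ.

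The overall ratio is $\rho\kappa^2(1+\eta)$, which tends to $\rho\beta^2$ as η tends to zero. □

## 5. Strictness theorems and applications.

The cost shares in this section are known. We record them in the form of Definition 3.2 and apply the transfer theorems.

### 5.1. Steiner tree.

The elements are the edges of a graph, and a client is a vertex to be connected to a fixed root. We use the undirected cut relaxation.

Any algorithm that serves $S\setminus\{j\}$ can be augmented by a path from j to the nearest other terminal or the root. This costs no more than j's parent edge in a minimum spanning tree of the metric on S and the root. That tree costs at most $2\,\mathsf{LP}(S)$ [8]. Hence the spanning tree heuristic is (2,2)-unistrict relative to LP. Likewise, any α-approximation is (α,2)-unistrict relative to OPT, and we may take α = ln 4 + ε [3].

**Corollary 5.1.** *Rooted Steiner tree with independent clients has a 4-approximation for nondecreasing prices, a 3.39-approximation if the inflation factors are integers, and a 13.6-approximation for arbitrary prices.*

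### 5.2. Steiner forest.

Here a client is a pair of vertices to be connected. The algorithm of Agrawal, Klein, and Ravi [1] returns a forest of cost at most twice the cut relaxation. Fleischer et al. [6] give shares $\xi(S,j)$ that sum to half the cost of this forest. They prove that, after the forest for $S\setminus\{j\}$ is contracted, the two vertices of j are at distance at most $3\xi(S,j)$. The algorithm is thus (2,3)-unistrict relative to LP.

**Corollary 5.2.** *Steiner forest with independent clients has a 5-approximation for nondecreasing prices and a 20-approximation for arbitrary prices.*

### 5.3. Vertex cover.

The elements are vertices and the clients are edges. We recall the argument of [11, Theorem 5.15].

Raise the dual variables $y_j$, $j\in S$, at unit rate, and freeze an edge when one of its endpoints becomes tight. Buy vertex x with probability $p_x/c(x)$, where $p_x$ is its final dual load, and always buy vertices of zero cost. Tight vertices are bought with certainty, so S is served. The expected cost is $2\sum_jy_j\le2\,\mathsf{LP}(S)$.

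The runs on S and $S\setminus\{j\}$ agree on all other edges until j freezes, say at its endpoint x. The second run therefore puts load at least $c(x)-y_j$ on x, and buying x if it is missing costs at most $y_j$ in expectation. Thus the algorithm is (2,1)-unistrict relative to LP, for every cost vector.

For hypothesis (ii) of Theorem 4.4 we use the following result.

**Theorem 5.3** (Swamy and Shmoys [20]; see also [4, section 2]). *Fix the number of stages. For the linear relaxation of black-box stochastic set cover, fractional purchases can be chosen stage by stage with expected cost within a factor 1+ε of the optimum. The running time is polynomial in the input size, the inflation factors, and 1/ε.*

The algorithm in [20] has a failure probability and an additive error, and its running time is polynomial in the logarithms of their reciprocals. Both can be absorbed into ε here. Indeed, no run costs more than $P_kc(X)$. Also, either $G(v_1)=0$, in which case Option-Sample has zero cost, or $Z^*\ge G(v_1)\ge2^{-\mathrm{poly}}$ in the input size.

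**Theorem 5.4.** *Vertex cover with independent clients has a 3-approximation for nondecreasing prices and a 12-approximation for arbitrary prices. If prices are nondecreasing and clients fall due only at stage k, then for every fixed ε > 0 it has a polynomial-time (2+ε)-approximation, and a (1+ε)-approximation on bipartite graphs.*

*Proof.* The first sentence follows from Theorems 4.1 and 4.3.

For the second, round the solution of Theorem 5.3 in the manner of [4]. Draw θ uniformly from (0,1/2], and buy a vertex when its cumulative fractional purchase reaches θ. Every required edge is covered, and the expected cost at each stage at most doubles. On a bipartite graph, draw θ uniformly from (0,1), and use threshold θ on one side and 1−θ on the other. Every required edge is again covered, with no increase in expected cost. Now apply Theorem 4.4 with β = 1. □

The case k = 1 is ordinary vertex cover, so the constant 2 cannot be improved under the unique games conjecture [14]. A recent preprint [18] announces NP-hardness for every smaller constant.

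### 5.4. A lower bound for recursive sampling.

**Proposition 5.5.** *Algorithm Multi-Boost-and-Sample of [11] has ratio at least (k−1)/3 on an instance with one client and one edge.*

*Proof.* Let the edge have unit cost, let $P_t=2^{t-1}$, and put $\delta=1/(2k)$. The client starts alive. At each transition before the last, a living client survives with probability 1/2. At the last transition, a living client becomes due with probability δ/2. Waiting until the end costs δ, so $Z^*\le\delta$.

Let $p_t$ be the probability that the recursive sample at stage t < k contains the client, given that it is alive. Each recursive call makes two further calls. With $p_k:=\delta$, we have

$$p_t=1-(1-p_{t+1}/2)^2=p_{t+1}-p_{t+1}^2/4.$$

Hence $7\delta/8\le p_t\le\delta$. The client is alive at stage t with probability $1/P_t$. Given this, the edge is still unbought with probability at least $1-k\delta=1/2$. Each of the first k−1 stages therefore contributes at least $7\delta/16$ to the expected cost. □

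## 6. Extension: Uncapacitated facility location.

Facility location has service costs as well as purchases, so it falls outside the model of section 2. It was conjectured in [11] that sampling extends to its independent-decisions and multistage versions. We prove a constant ratio for independent clients and any number of stages.

Facility i has opening cost $f_i$, and facilities and clients lie in a metric d. Prices are nondecreasing, and opening i at stage t costs $P_tf_i$. The state of client j at stage t determines a demand $w_{j,t}\ge0$. After the purchases of that stage, the policy pays $\sum_jw_{j,t}\,d(j,F_t)$. The case of unit demands at the last stage only is the usual recourse model.

**Theorem 6.1.** *For nondecreasing prices and independent clients, metric uncapacitated facility location has a polynomial-time approximation with ratio $7/2+e<6.22$ for any number of stages.*

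All facilities of zero cost are regarded as open from the start. We may assume that there is one. To arrange this, add a free facility so distant that opening a real facility is always cheaper than sending it any positive demand. The individually optimal policies used below never use it.

### 6.1. Surrogate demands.

A single option value no longer describes a client. For a ≥ 0, set $h_{j,k+1}(a)=0$ and

$$
h_{j,t}(a)=\min\big\{aP_t,\ w_{j,t}+\mathbf E[h_{j,t+1}(a)\mid s_{j,t}]\big\}.\tag{6.1}
$$

This is the optimal cost for a client that pays its demand at each stage until it chooses to pay a times the current price and stop.

The function $h_{j,t}$ is concave, nondecreasing, piecewise linear, and eventually constant. It vanishes at zero and has slope at most $P_t$. Its right derivative divided by $P_t$ is therefore the tail function of a finitely supported random variable $W_{j,t}\ge0$, and

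$$
\mathbf E\min\{a,W_{j,t}\}=h_{j,t}(a)/P_t.\tag{6.2}
$$

We call $W_{j,t}$ the *surrogate demand*. Its law depends on $s_{j,t}$, and surrogates of different clients are drawn independently. Each pair of a stage and a state adds at most one breakpoint in (6.1), so these laws are computable in polynomial time.

Let $\Lambda(w\mid F)$ be the value of the standard linear relaxation with demand vector w and the facilities in F free. Its dual is

$$
\max\Big\{\sum_jz_j:\ \sum_j(z_j-w_jd_{ij})_+\le f_i\,\mathbf 1_{i\notin F}\ \text{ for all } i\Big\}.\tag{6.3}
$$

The function Λ satisfies the analogue of (3.1). We need two further properties.

*Thinning.* If each $w_j$ is kept with probability 1/σ and otherwise set to zero, the expected value of Λ is at least $\Lambda(w\mid F)/\sigma$. To see this, set the corresponding dual variables to zero.

*Comparison.* Suppose that W and W′ each have independent, finitely supported coordinates, and that

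$$\mathbf E\min\{a,W_j\}\le\delta_j+\mathbf E\min\{a,W_j'\}\quad\text{for all } j \text{ and } a\ge0,$$

where $\delta_j\ge0$. Then

$$
\mathbf E\Lambda(W\mid F)\le\sum_j\delta_j\,d(j,F)+\mathbf E\Lambda(W'\mid F).\tag{6.4}
$$

Indeed, with the other demands fixed, Λ is a concave, nondecreasing, piecewise linear function of $w_j$, with initial slope at most $d(j,F)$. On a bounded interval it therefore equals a constant plus $\sum_r\lambda_r\min\{a_r,w_j\}$, where $\lambda_r\ge0$ and $\sum_r\lambda_r\le d(j,F)$. Replacing one coordinate at a time proves (6.4).

**Lemma 6.2.** *Let $W=(W_{j,1})_j$. Then $Z^*\ge\mathbf E\Lambda(W)$.*

*Proof.* For any policy, let $Y_t$ be the expected service cost from stage t on, plus the expected opening cost after stage t, conditional on $H_t$. We prove by backward induction that $Y_t\ge P_t\,\mathbf E\Lambda(W_t\mid F_t)$, where the expectation is over the surrogates.

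Let W′ be obtained by drawing the next states and then their surrogates. Its coordinates are independent given $H_t$. For t = k, take W′ = 0 and $P_{k+1}=P_k$. Induction and the analogue of (3.1) give

$$
Y_t\ge\sum_jw_{j,t}\,d(j,F_t)+P_{t+1}\,\mathbf E\Lambda(W'\mid F_t).
$$

Let W″ be $W_t$ thinned at rate $P_t/P_{t+1}$. By (6.1) and (6.2),

$$
\mathbf E\min\{a,W_j''\}=\frac{h_{j,t}(a)}{P_{t+1}}\le\frac{w_{j,t}}{P_{t+1}}+\mathbf E\min\{a,W_j'\}.
$$

Comparison and thinning now yield

$$Y_t\ge P_{t+1}\,\mathbf E\Lambda(W''\mid F_t)\ge P_t\,\mathbf E\Lambda(W_t\mid F_t).$$

Adding the first-stage opening cost proves the lemma. □

### 6.2. The cost of a client acting alone.

Let $V_j(F)$ be the optimal expected cost when j is the only client and F is initially open. An optimal policy can be found by dynamic programming over the stage, the client's state, and its nearest open facility. Define

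$$
g_j(w\mid F)=\min\Big\{w\,d(j,F),\ \min_i\,(ef_i+wd_{ij})\Big\}.
$$

The next proof uses randomized doubling, as in multislope ski rental [16].

**Lemma 6.3.** $V_j(F)\le\mathbf E\,g_j(W_j\mid F)$.

*Proof.* List the lines of the lower envelope $g_j$ as $e\varphi_r+w\delta_r$ for $0\le r\le m$. Here $0=\varphi_0<\dots<\varphi_m$ and $\delta_0>\dots>\delta_m$. The breakpoints $a_r=e(\varphi_r-\varphi_{r-1})/(\delta_{r-1}-\delta_r)$ are increasing, and

$$
g_j(w\mid F)=\delta_mw+\sum_{r=1}^m(\delta_{r-1}-\delta_r)\min\{a_r,w\}.\tag{6.5}
$$

Let $T_r$ be the first stage at which the first term attains the minimum in (6.1) for $a=a_r$, or ∞ if there is none. The second term of (6.1), divided by a, is nonincreasing in a. Hence $T_1\le\dots\le T_m$.

Consider a fictitious policy that pays $P_{T_r}\,e(\varphi_r-\varphi_{r-1})$ at stage $T_r$ to reduce its service distance to $\delta_r$. Its expected cost is

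$$
\delta_m\,\mathbf E\sum_tw_{j,t}+\sum_r(\delta_{r-1}-\delta_r)\,h_{j,1}(a_r).
$$

Letting a tend to infinity in (6.2) gives $\mathbf EW_j=\mathbf E\sum_tw_{j,t}$. By (6.2) and (6.5), the cost above equals $\mathbf E\,g_j(W_j\mid F)$.

To implement this policy, draw θ uniformly from [0,1) and form the grid $\{e^{\theta+z}:z\in\mathbb Z\}$. At stage $T_r$, round $\varphi_r$ up to the grid, and open the most expensive envelope facility whose cost is at most the rounded value. The service distance becomes at most $\delta_r$.

Step r opens a new facility only if $[\varphi_{r-1},\varphi_r)$ contains a grid point. In that case the facility's cost is at most e times the sum of the grid points in this interval. Grid points have intensity $ds/s$, so that sum has expectation $\varphi_r-\varphi_{r-1}$. As θ is independent of the chain, the real policy costs no more in expectation than the fictitious one. □

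### 6.3. The algorithm and its analysis.

For a demand vector w, let $r_i(w)$ be the least r ≥ 0 with $\sum_jw_j(r-d_{ij})_+\ge f_i$, or ∞ if there is none. The Mettu–Plaxton algorithm [17] scans the facilities of finite radius in increasing order of radius. It selects i unless an already selected facility lies within distance $2r_i$. Call its output MP(w). Every facility i of finite radius is then within $2r_i$ of a selected facility of no larger radius.

> **Algorithm Surrogate-Sample.**
>
> 1. Draw a vector $\widetilde W$ of first-stage surrogate demands and open $F=\mathrm{MP}(\widetilde W)$.
> 2. For each client j, follow the policy attaining $V_j(F)$.

**Fig. 6.1.** *The algorithm for facility location.*

We use the shares of Pál and Tardos [19],

$$\xi_j(w)=\min_i\max\{r_i(w),d_{ij}\}.$$

Since $(\xi_j-d_{ij})_+\le(r_i-d_{ij})_+$, the values $z_j=w_j\xi_j$ are feasible in (6.3). Thus $\sum_jw_j\xi_j(w)\le\Lambda(w)$. The next lemma is a weighted version of the estimates in [11, section 6].

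**Lemma 6.4.** (a) *The opening cost of MP(w) is at most $\frac32\Lambda(w)$.*

(b) *If w and $\widetilde w$ agree outside coordinate j, then $g_j(w_j\mid\mathrm{MP}(\widetilde w))\le(e+2)\,w_j\xi_j(w)$.*

*Proof.* (a) The open balls of radius $r_i$ around the selected facilities are disjoint, and $f_i=\sum_jw_j(r_i-d_{ij})_+$. It therefore suffices to show that $\xi_j\ge\frac23(r_i-d_{ij})$ whenever i is selected and $d_{ij}<r_i$.

Let i′ attain $\xi_j$. If $r_{i'}\ge r_i$, the claim is immediate. Otherwise there is a selected facility i″ within $2r_{i'}$ of i′ that was scanned before i. Then

$$2r_i<d(i,i'')\le d_{ij}+3\xi_j,$$

which proves the claim.

(b) Assume that $w_j>0$. Let i attain $\xi_j(w)$, and write $r=r_i(w)$ and $d=d_{ij}$. If $f_i=0$, then $g_j\le w_jd$ and we are done. Otherwise let $\mu=w_j(r-d)_+/f_i\in[0,1]$ be the fraction of $f_i$ that j contributes.

If μ > 0, the line for facility i gives

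$$g_j/w_j\le d+e(r-d)/\mu.$$

If μ < 1, the other clients contribute $(1-\mu)f_i$ at radius r. Their contribution is a convex function of the radius that vanishes at zero, so it reaches $f_i$ by radius $r/(1-\mu)$. Hence $r_i(\widetilde w)\le r/(1-\mu)$, and

$$g_j/w_j\le d+2r/(1-\mu).$$

For μ = 0, the second bound is at most $3\xi_j$. For μ > 0, we have $d<r=\xi_j$. The inequality $\min\{x/\mu,\,y/(1-\mu)\}\le x+y$, with only the first term present when μ = 1, then gives

$$g_j/w_j\le d+e(r-d)+2r\le(e+2)\xi_j.\qquad\square$$

*Proof of Theorem 6.1.* Facilities opened for one client can only help the others. The expected cost is therefore at most the expected opening cost of F plus $\sum_j\mathbf EV_j(F)$.

Let W be an independent copy of $\widetilde W$. For each j, replacing coordinate j of $\widetilde W$ by $W_j$ gives a vector with the law of W. Lemmas 6.3 and 6.4(b) imply

$$
\sum_j\mathbf EV_j(F)\le(e+2)\sum_j\mathbf E[W_j\xi_j(W)]\le(e+2)\,\mathbf E\Lambda(W).
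$$

Adding the bound of Lemma 6.4(a) and applying Lemma 6.2 gives $(7/2+e)Z^*$. □

## 7. Conclusion.

With independent clients, the cost shares that suffice for two stages suffice for any number of stages. When prices do not decrease, a client's entire future can be summarized by one sampling probability, or by one random demand in facility location, at a constant loss.

Our algorithms use the transition matrices explicitly, and it would be useful to know how many simulated trajectories can replace them. It is also natural to allow a few signals that are common to all clients. Lemma 3.1(a) fails at such a signal, and we do not know whether the loss can then be bounded in terms of the number of common signals alone.

## References

[1] A. Agrawal, P. Klein, and R. Ravi, *When trees collide: An approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput., 24 (1995), pp. 440–456.

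[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, *Price of correlations in stochastic optimization*, Oper. Res., 60 (2012), pp. 150–162.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM, 60 (2013), article 6.

[4] J. Byrka and A. Srinivasan, *Approximation algorithms for stochastic and risk-averse optimization*, SIAM J. Discrete Math., 32 (2018); arXiv:1712.06996.

[5] S. Chawla, D. Christou, A. Harlev, and Z. Scully, *Combinatorial selection with costly information*, arXiv:2412.03860.

[6] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer, *Strict cost sharing schemes for Steiner forest*, SIAM J. Comput., 39 (2010), pp. 3616–3632.

[7] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski, *Stochastic analyses for online combinatorial optimization problems*, in Proc. SODA, 2008, pp. 942–951.

[8] M. X. Goemans and D. J. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Math. Program., 60 (1993), pp. 145–166.

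[9] A. Gupta and A. Kumar, *Greedy algorithms for Steiner forest*, in Proc. STOC, 2015; arXiv:1412.7693.

[10] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, *Approximation via cost sharing: Simpler and better approximation algorithms for network design*, J. ACM, 54 (2007), article 11.

[11] A. Gupta, M. Pál, R. Ravi, and A. Sinha, *Sampling and cost-sharing: Approximation algorithms for stochastic optimization problems*, SIAM J. Comput., 40 (2011), pp. 1361–1401.

[12] A. Hayrapetyan, C. Swamy, and É. Tardos, *Network design for information networks*, in Proc. SODA, 2005, pp. 933–942.

[13] N. Immorlica, D. Karger, M. Minkoff, and V. S. Mirrokni, *On the costs and benefits of procrastination: Approximation algorithms for stochastic combinatorial optimization problems*, in Proc. SODA, 2004.

[14] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within 2−ε*, J. Comput. System Sci., 74 (2008), pp. 335–349.

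[15] R. Kleinberg, B. Waggoner, and E. G. Weyl, *Descending price optimally coordinates search*, in Proc. EC, 2016.

[16] Z. Lotker, B. Patt-Shamir, and D. Rawitz, *Rent, lease, or buy: Randomized algorithms for multislope ski rental*, SIAM J. Discrete Math., 26 (2012), pp. 718–736.

[17] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput., 32 (2003), pp. 816–832.

[18] OpenAI, *The factor-two hardness threshold for vertex cover*, preprint, 2026, github.com/openai/math.

[19] M. Pál and É. Tardos, *Group strategyproof mechanisms via primal-dual algorithms*, in Proc. FOCS, 2003, pp. 584–593.

[20] C. Swamy and D. B. Shmoys, *Sampling-based approximation algorithms for multistage stochastic optimization*, SIAM J. Comput., 41 (2012), pp. 975–1004.

[21] P. Whittle, *Multi-armed bandits and the Gittins index*, J. Roy. Statist. Soc. Ser. B, 42 (1980), pp. 143–149.
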